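# Few blocking residents under lower quotas: an Õ(n^{5/19})-approximation for CL-restricted instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hospitals/Residents problem with lower quotas (HRLQ), meeting the quotas may require placing some residents against their justified claims. Relaxed stability limits where such blocking residents may be placed, but it permits many more of them than an instance needs. We study the problem of minimizing their number. When every hospital with a positive lower quota accepts all $n$ residents (the CL-restriction), the best ratio known has been the $\sqrt n$ of Hamada, Iwama and Miyazaki.

For CL-restricted instances, we give a randomized algorithm with expected polynomial running time and ratio $O(n^{5/19}\log^3 n)$. Its output is feasible and relaxed stable, and the ratio holds against all feasible matchings. The exponent is within $1/76$ of optimal under the Hypergraph Dense versus Random conjecture, which we show excludes a ratio of $n^{1/4-\varepsilon}$. Assuming only P ≠ NP, we exclude every constant ratio under the CL-restriction, and every ratio $n^{1-\varepsilon}$ without it.

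## 1 Introduction

A hospital that needs a minimum number of residents may not receive them in any stable matching. The planner must then send some residents to it, although they have a rightful claim to a place they like better. Each such resident has a reason to contest the outcome, so a basic question is how few of them are needed.

An HRLQ instance is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ on $n$ residents and a set of hospitals. Each vertex $a$ has a strict order $>_a$ on its neighbors, and each hospital $h$ has quotas $[q^-(h),q^+(h)]$. A matching $M$ gives each resident $r$ at most one hospital $M(r)$, and each hospital $h$ a set $M(h)$ of at most $q^+(h)$ residents. Being unmatched is a resident's worst outcome. The matching is *feasible* if $|M(h)|\ge q^-(h)$ for all $h$. We assume throughout that a feasible matching exists.

**Definition 1 (Blocking residents).** An edge $(r,h)$ *blocks* $M$ if $h>_rM(r)$, and $h$ has a vacant position or prefers $r$ to a member of $M(h)$. In that case $r$ is a *blocking resident*. A matching without blocking residents is *stable*.

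Krishnaa, Limaye, Nasre and Nimbhorkar [10] introduced the following notion and proved that some feasible matching always satisfies it.

**Definition 2 (Relaxed stable matchings).** A matching is *relaxed stable* if all its blocking residents are matched and each hospital $h$ holds at most $q^-(h)$ of them.

**Number of blocking residents:** Relaxed stability alone can be far too permissive. In Fig. 1 every perfect matching is relaxed stable. The matching $\{(r_i,h_i)\}$ has no blocking resident, whereas its cyclic shift has $n$. The algorithm of [10] may return either one.

| Residents | Hospitals |
|---|---|
| $r_i$: $h_i$, then all other hospitals | $[1,1]$ $h_i$: $r_i$, then all other residents |

*Figure 1: An instance with $n\ge 2$ residents and $n$ hospitals.*

We write MINBR for the problem of finding a feasible matching with the fewest blocking residents. We write MINBR-RSM for the version in which the matching must also be relaxed stable.

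**The CL-restriction:** An instance is *CL-restricted* if every hospital with a positive lower quota is adjacent to every resident. Hamada, Iwama and Miyazaki [8] introduced MINBR in this setting. They proved it NP-hard and gave a $\sqrt n$-approximation. To our knowledge, that ratio has not been improved since its first publication in 2011.

For a stable matching $M_0$, define the *deficiency* and the *surplus* by
$$d=\sum_h\max\{0,\,q^-(h)-|M_0(h)|\},\qquad m=\sum_h\max\{0,\,|M_0(h)|-q^-(h)\}.$$
Neither depends on the choice of $M_0$ [17], and $m\le n$.

**Our contributions:** Our main result is Theorem 3, which lowers the exponent from $1/2$ to $5/19\approx0.263$. We first observe that relaxed stability costs nothing under the CL-restriction.

**Theorem 1.** *In a CL-restricted instance, any feasible matching can be converted in polynomial time into a feasible relaxed stable matching with no more blocking residents. Hence MINBR and MINBR-RSM have the same optimum.*

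**Results on hardness:** In Minimum $k$-Union we select a prescribed number of sets from a family so as to minimize the size of their union. Its conjectured hardness rests on the Hypergraph Dense versus Random conjecture [3]. Section 3.2 states the case that we use.

**Theorem 2.** *The following hold for both MINBR and MINBR-RSM, for every fixed $\varepsilon>0$, even when all quotas are at most one.*

1. *Under the CL-restriction, approximation within any constant factor is NP-hard.*
2. *Under the CL-restriction, an $\alpha(m)$-approximation yields a $2\alpha(m)$-approximation for Minimum $k$-Union with $m$ sets. If the Hypergraph Dense versus Random conjecture holds, there is no polynomial-time $O(n^{1/4-\varepsilon})$-approximation.*
3. *Without the CL-restriction, approximation within $n^{1-\varepsilon}$ is NP-hard.*

**Results on approximation:** Part 3 shows that some restriction on the lists is necessary. Under the CL-restriction we come close to the bound in part 2.

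**Theorem 3.** *There is a randomized algorithm for CL-restricted instances, with arbitrary quotas, that runs in expected polynomial time and always returns a feasible relaxed stable matching. If $d=0$, the matching is stable. Otherwise its number of blocking residents is within a factor $O(m^{5/19}\log^3n)$ of the minimum over all feasible matchings.*

| Instances | Earlier ratio | Our ratio | Our inapproximability |
|---|---|---|---|
| CL-restricted | $\sqrt n$ [8] | $O(n^{5/19}\log^3 n)$ | every constant (P ≠ NP); $n^{1/4-\varepsilon}$ (Dense versus Random) |
| General | – | – | $n^{1-\varepsilon}$ (P ≠ NP) |

*Table 1: Bounds for MINBR. Our bounds also hold for MINBR-RSM.*

**Related work:** The algorithm of Hamada et al. [8] empties $d$ surplus positions, choosing those that are individually cheapest. We take this view of the problem from them, along with the reduction to unit quotas. They also showed that a constant ratio for MINBR would give one for Densest $k$-Subgraph. Together with [12], this excludes constant ratios under the Exponential Time Hypothesis. A recent preprint [5] concerns hardness of Densest $k$-Subgraph within one fixed constant. Our proof of Theorem 2(1) does not pass through that problem.

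Other objectives under lower quotas include the number of blocking pairs [8, 14], the amount of envy [9], and the size of a relaxed stable matching [10, 15]. Strategyproof mechanisms are studied in [6].

Our algorithm draws on three earlier ideas. One is the correspondence between stable matchings and comparator networks [4, 13, 18]. Another is the multiplicative update of Littlestone's Winnow [11]. The third is the log-density method of Bhaskara et al. [1], which Chlamtáč, Dinitz and Makarychev [3] used to obtain an $O(m^{1/4+\varepsilon})$-approximation for Minimum $k$-Union. Their algorithm works on an explicit set system. In MINBR no such system is given, because the vacancy chains caused by different positions interact. Our main technical work is to extract useful set systems from the market.

*Organization of the paper:* Section 2 reformulates the problem and proves Theorem 1. Sections 3 and 4 prove Theorems 2 and 3. Section 5 discusses what remains open.

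## 2 Blocking residents: Structure

All instances in this section are CL-restricted.

**Unit quotas:** We may assume $q^+(h)\le n$. Replace each hospital $h$ by $q^+(h)$ copies with the list of $h$. The first $q^-(h)$ copies have quotas $[1,1]$ and the rest have quotas $[0,1]$. Each resident replaces $h$ in her list by these copies, in order.

Merging the copies preserves feasibility and relaxed stability, and creates no new blocking resident. Conversely, given a feasible matching $M$, seat the members of $M(h)$ in the first copies of $h$, in the order of $h$'s list. This also preserves feasibility and creates no new blocking resident. A stable matching fills the copies in order, so $d$ and $m$ are unchanged. From now on all quotas are $[0,1]$ or $[1,1]$.

**Home markets:** A *home market* is a bipartite graph with strict preferences and a distinguished perfect matching of *home edges*. Each home edge is the last choice of its resident and the first choice of its hospital.

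Compute a stable matching $M_0$ [7]. If $d=0$ it is optimal, so assume $d>0$. Some $[1,1]$ hospital is empty, so by the CL-restriction every resident is matched. Keep only the hospitals filled by $M_0$ and the edges $(r,h)$ with $h\ge_rM_0(r)$. By stability, the result is a home market $G_0$ with home edges $M_0$. Its $m$ hospitals with quotas $[0,1]$ are called *targets*. If $\ell$ is the number of $[1,1]$ hospitals in $G$, then
$$n-\ell=m-d. \tag{1}$$

**Definition 3 (Releases).** A *release* is a matching of a home market in which no matched resident is blocking. Its *cost* is the number of unmatched residents. For a set $S$ of targets, $g(S)$ is the minimum cost of a release that leaves all of $S$ empty.

The function $g$ is monotone, and $g(S)\ge|S|$. A resident matched by a release of $G_0$ is not blocking in $G$ either, because every deleted edge is worse for her than her home.

**Lemma 1.** *The following conversions take polynomial time.*

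*(a) A feasible matching with $b$ blocking residents gives a release of cost $b$ that leaves at least $d$ targets empty.*

*(b) Such a release gives a feasible relaxed stable matching with at most $b$ blocking residents.*

*Proof.* (a) Call a matching *envy-free* if no edge to a filled hospital blocks it. In the resident-proposing Gale–Shapley algorithm, no resident is rejected by her partner in an envy-free matching $M'$ (see [19]). Indeed, suppose that the first such rejection is of $r$, by $h=M'(r)$, in favor of $r'$. Then $r'$ has not been rejected by $M'(r')$. So $h>_{r'}M'(r')$, and $(r',h)$ blocks $M'$.

Let $M$ be feasible, and let $B$ be its set of blocking residents. Run the algorithm on $G-B$ to obtain $N$. The restrictions of $M$ and $M_0$ to $G-B$ are envy-free. Hence each $r\notin B$ likes $N(r)$ at least as much as both $M(r)$ and $M_0(r)$. Thus $N$ is a release of $G_0$ of cost $b$.

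A hospital $h$ that is empty in $M$ is empty in $N$, since $N(r)=h$ would make $r\notin B$ a blocking resident of $M$. By (1), $M$ fills at most $m-d$ targets.

(b) Call the $b$ unmatched residents *waiting*. The release fills at most $m-d$ hospitals with quotas $[0,1]$. By (1), it leaves at most $b$ of the $[1,1]$ hospitals empty.

While the waiting residents outnumber the empty $[1,1]$ hospitals, let one of them stop waiting and propose from the top of her list in $G$. Run the Gale–Shapley proposals to completion, with each displaced resident continuing below the hospital she lost. Partners of hospitals only improve, so afterwards only waiting residents can be blocking.

Each such step removes one waiting resident and fills at most one more hospital. The two counts therefore become equal at some point. Then assign the waiting residents to the empty $[1,1]$ hospitals, as the CL-restriction allows. The result is feasible, and only these residents can be blocking. ∎

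This establishes Theorem 1. It also shows that both problems have optimum
$$\mathrm{OPT}=\min\{g(S): S\text{ is a set of } d\text{ targets}\}. \tag{2}$$

Conversely, take any home market, any $m$ of its hospitals as targets, and any $1\le d\le m$. Give the targets quotas $[0,1]$ and the other hospitals quotas $[1,1]$, and add $d$ new $[1,1]$ hospitals. Append each missing edge to a $[1,1]$ hospital at the ends of both lists. This instance is feasible and CL-restricted, and the home matching is stable in it. So every instance of (2) arises from an HRLQ instance with the same residents.

## 3 Blocking residents: Hardness and Inapproximability

The first two parts of Theorem 2 use one gadget. Take a rooted forest and a set of targets, where each target *marks* some nodes. Fig. 2 defines a home market. Unspecified orders are arbitrary, and a root has no parent entry.

| | Resident | Her home |
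|---|---|---|
| node $v$ | $r_v$: homes $h_u$ of the children $u$, targets marking $v$, $h_v$ | $h_v$: $r_v$, $r_{\mathrm{parent}(v)}$ |
| target $h$ | $r_h$: $h$ | $h$: $r_h$, residents $r_v$ of the nodes it marks |

*Figure 2: Preference lists of the forest gadget.*

Let $\lambda(S)$ be the number of nodes that are marked by $S$ and have no proper descendant marked by $S$.

**Lemma 2.** *We have $g(S)\ge\lambda(S)$. If the nodes marked by $S$ in each tree form a possibly empty path from its root, then $g(S)\le|S|+\lambda(S)$.*

*Proof.* Take a release leaving $S$ empty, and a node $v$ counted by $\lambda(S)$. Resident $r_v$ is not at home, since she would then be blocking. A resident who is not at home is either unmatched or occupies the home of another such resident. Follow this chain from $r_v$. It descends the tree, possibly makes a last step to the resident of a target, and ends at an unmatched resident.

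Each home has at most one occupant. So two chains can meet only if one contains the start of the other, which the definition of $\lambda$ excludes. This proves the lower bound.

For the upper bound, unmatch $r_h$ for each $h\in S$, and unmatch the resident at the bottom of each marked path. Move every other resident on a marked path to the home of her marked child. Leave the others at home. Every hospital that a matched resident prefers to her own still holds its first choice, so this is a release. ∎

### 3.1 No constant ratio

Petrank [16] proved the following for some $\delta>0$. Given a family of triples covering a set $\Omega$, it is NP-hard to distinguish two cases:

- **Yes:** some of the triples partition $\Omega$.
- **No:** every family of disjoint triples leaves at least $\delta|\Omega|$ elements uncovered.

In a No instance, take any multiset of triples, and let $f(x)$ count those containing $x$. Then
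$$\sum_{x\in\Omega}|f(x)-1|\ge\delta|\Omega|/2. \tag{3}$$
To see this, repeatedly delete a triple containing a multiply covered element. There are at most $\sum_x\max\{0,f(x)-1\}$ deletions, and each uncovers at most two elements.

**Reduction:** Fix a constant $t$. A *box* is a sequence $b=(T_1,\dots,T_j)$ of triples, with $0\le j\le t$. Its points are $T_1\times\dots\times T_j\times\Omega^{t-j}$, and $\mathrm{vol}(b)$ is their number. For each $x\in\Omega^t$, the boxes containing $x$ form a tree under the prefix order.

Our forest has $t+1$ copies of each of these trees. For each box $b$ we create $\mathrm{vol}(b)$ targets, each marking all occurrences of $b$. Set $d=(t+1)|\Omega|^t$. Since the triples cover $\Omega$, there are at least $d$ targets.

*Proof of Theorem 2(1).* In a Yes instance, select all targets of all boxes built from the triples of the partition. These are $d$ targets, and they mark one path from the root in each tree. Lemma 2 gives $\mathrm{OPT}\le2d$.

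In a No instance, let $S$ be any $d$ targets and let $\mathcal B$ be the set of their boxes. Then $\sum_{b\in\mathcal B}\mathrm{vol}(b)\ge d$. A *successor* of $b\in\mathcal B$ is a proper extension of $b$ in $\mathcal B$ with no member of $\mathcal B$ strictly between them. Let $f_b(x)$ count the successors of $b$ that contain $x$.

Suppose $b$ has length $j<t$. Fix all coordinates of a point of $b$ except coordinate $j+1$. On the resulting copy of $\Omega$, the function $f_b$ is the counting function of a multiset of triples. By (3),
$$\sum_{x\in b}|f_b(x)-1|\ge\delta\,\mathrm{vol}(b)/2 .$$
This also holds when $j=t$, because then $f_b=0$.

In any rooted forest, the sum over nodes of $|\text{number of children}-1|$ is at most twice the number of leaves. Apply this to the members of $\mathcal B$ containing $x$, and sum over $x$ and over the $t+1$ copies. We get $g(S)\ge\lambda(S)\ge(t+1)\delta d/4$.

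The gap is $(t+1)\delta/8$, and $t$ is arbitrary. ∎

### 3.2 Reduction from Minimum $k$-Union

We use the following case of [3, Conjecture 1.5].

> For every fixed $r\ge3$ and sufficiently small fixed $\eta>0$, no polynomial-time algorithm distinguishes with high probability between two kinds of $r$-uniform hypergraph on $\nu$ vertices. The first is random, with hyperedge probability $\nu^{2-r}$. The second is arbitrary, subject to some $\sqrt\nu$ vertices inducing at least $\nu^{1-\eta}/r$ hyperedges.

If this is assumed for randomized algorithms, the lower bound applies to them too.

*Proof of Theorem 2(2).* Suppose that $d$ of $m$ nonempty sets are to be selected. Create $d$ isolated nodes for each element. For each set, create a target that marks the nodes of its elements. If $u(S)$ is the size of the union of $d$ sets $S$, Lemma 2 gives
$$d\,u(S)\le g(S)\le 2d\,u(S).$$
With Lemma 1, this proves the first assertion.

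For the second, take a small $\eta<\varepsilon$, an integer $r\ge2/\eta$, and $d=\lfloor\nu^{1-\eta}/r\rfloor$. Use the hyperedges as the sets. A hypergraph with more than $\nu^2$ or fewer than $d$ hyperedges can be classified directly. Otherwise our instance has $n\le2\nu^2$ residents.

In the dense case some $d$ hyperedges cover at most $\sqrt\nu$ vertices. Let $s=\lfloor\nu^{1-2\eta}\rfloor$. In the random case, the probability that some $s$ vertices induce $d$ hyperedges is at most
$$\nu^s(s^r\nu^{2-r})^d\le\nu^{s-2d}=o(1).$$
So the optima differ by a factor $\Omega(\nu^{1/2-2\eta})$. An $O(n^{1/4-\varepsilon})$-approximation would detect this. ∎

### 3.3 Instances without the CL-restriction

This reduction uses long alternating cycles, as do the reductions in [2, 8].

*Proof of Theorem 2(3).* Take a 3SAT formula with $s$ clauses, and put $w=(7s)^{\lceil2/\varepsilon\rceil}$. All hospitals have quotas $[1,1]$.

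For each variable, create a cycle alternating between residents and hospitals. It has $w$ consecutive residents for each occurrence of the variable, and its hospitals have no other neighbors. Its two perfect matchings represent the two truth values.

For each occurrence $o$, create a hospital $c_o$. A cycle resident belonging to $o$ ranks first the hospital she gets when the literal is true, then $c_o$, then her other cycle hospital. A cycle hospital between two residents of the same occurrence prefers the one who ranks it last. The remaining cycle hospitals, at most $3s$ in number, have arbitrary orders.

Each clause also has three residents $u,u',u''$, adjacent to its three hospitals $c_o$. The list of $c_o$ is $u$, $u'$, the $w$ residents of $o$, and $u''$.

A feasible matching is perfect on every cycle and on every clause gadget. In particular it is relaxed stable.

If the formula is satisfiable, use a satisfying assignment and place each $u''$ at a true occurrence. A cycle resident can then block only with one of the arbitrarily ordered cycle hospitals, each of which has one unmatched edge. So at most $6s$ residents are blocking.

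If it is unsatisfiable, every feasible matching falsifies a clause. The hospital holding that clause's $u''$ blocks with $w$ residents. Since $n=3s(w+1)$, the gap $w/(6s)$ exceeds $n^{1-\varepsilon}$. ∎

## 4 Blocking residents: Algorithmic results

We approximate (2) by repeatedly finding a set of targets with low cost per target. The search passes to smaller and smaller sets that retain many targets of an optimal solution.

To find these sets we attach labels to groups of targets. No label is carried by too many groups, while the optimal targets are concentrated on few labels. The labels are obtained by interrupting vacancy chains at suitable places. Comparator networks are a convenient language for doing so.

### 4.1 Releases as closed sets of a network

A *network* consists of *wires* and *gates*. Each gate has two input wires, an *or-output* and an *and-output*. A wire is an input of at most one gate and an output of at most one gate. Cycles are allowed. An *exit* is a wire that is not an input of any gate.

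A set $X$ of wires *forces* the or-output of a gate if it contains at least one of the inputs. It forces the and-output if it contains both. The set is *closed* if it contains every wire it forces. We write $\mathrm{cl}(Z)$ for the smallest closed set containing $Z$. The *sources* $\mathrm{src}(X)$ of a closed set are its wires that it does not force, and $\mathrm{cost}(X)=|\mathrm{src}(X)|$.

**Lemma 3.** *Let $X$ and $Y$ be closed.*

*(a) $X$ contains exactly $\mathrm{cost}(X)$ exits. In particular, cost is monotone under inclusion.*

*(b) For every $Z$, $\mathrm{src}(\mathrm{cl}(Z))\subseteq Z$. If $X\subseteq Y$, then $\mathrm{src}(Y)\cap X\subseteq\mathrm{src}(X)$. For all closed $X$ and $Y$, $\mathrm{src}(\mathrm{cl}(X\cup Y))\subseteq\mathrm{src}(X)\cup\mathrm{src}(Y)$.*

*(c) $|\mathrm{src}(X)\cap Y|\le\mathrm{cost}(Y)$.*

*Proof.* At each gate, the number of inputs in $X$ equals the number of outputs forced by $X$. Summing over the gates shows that $X$ has as many non-exits as non-sources, which is (a).

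A wire added while forming a closure is forced, and a wire forced by a set is forced by its supersets. This gives (b).

For (c), the set $X\cap Y$ is closed. By (b), every wire of $\mathrm{src}(X)\cap Y$ is one of its sources. By (a), its cost is at most $\mathrm{cost}(Y)$. ∎

**The network of $G_0$:** Each edge $e$ has wires $a_e$ and $b_e$, which are the same wire when $e$ is a home edge. For a non-home edge $e=(r,h)$, let $e^\uparrow$ be the preceding edge in the list of $h$, and let $e^\downarrow$ be the next edge in the list of $r$. Create a gate with inputs $b_e$ and $a_{e^\uparrow}$, or-output $b_{e^\downarrow}$, and and-output $a_e$.

Informally, $b_e$ says that $r$ has no use for $h$. The wire $a_e$ says the same of $r$ and of everyone above $r$ in the list of $h$.

For a target $h$, put $Z(h)=\{b_e: e\text{ is incident to }h\}$. These sets are disjoint. Write $Z(S)=\bigcup_{h\in S}Z(h)$.

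**Lemma 4.** *We have $g(S)=\mathrm{cost}(\mathrm{cl}(Z(S)))$, and a release attaining this value can be found in polynomial time. Moreover, $g(S\cup S')\le g(S)+g(S')$.*

*Proof.* Let $N$ be a release leaving $S$ empty. Call an edge $(r,h)$ *passed* if $r$ is unmatched or prefers $N(r)$ to $h$. Let $X$ contain $b_e$ when $e$ is passed. Let it contain $a_e$ when $e$ and all earlier edges of its hospital are passed. Then $Z(S)\subseteq X$, and an and-output belongs to $X$ exactly when it is forced.

Consider the gate of $e=(r,h)$. If $b_e\in X$ or $r$ is unmatched, then $b_{e^\downarrow}\in X$. If $r$ is matched and $a_{e^\uparrow}\in X$, then $h$ holds nobody better than $r$. Since $r$ is not blocking, $N(r)\ge_rh$, and again $b_{e^\downarrow}\in X$. So $X$ is closed.

The $b$-wires of a resident that lie in $X$ form a suffix of her list, and only the first of them can be a source. If she is at home, the suffix is empty. If she is matched along a non-home edge $e$, it starts with $b_{e^\downarrow}$. This wire is forced by $a_{e^\uparrow}$, because an earlier edge of the hospital that was not passed would block $N$. Hence $\mathrm{cost}(X)$ is at most the cost of $N$. By monotonicity, $\mathrm{cost}(\mathrm{cl}(Z(S)))\le g(S)$.

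Conversely, let $X=\mathrm{cl}(Z(S))$, and call $e$ *open* if $b_e\notin X$. The open edges of a resident form a prefix of her list. No and-output is a source of $X$. So $a_e\in X$ exactly when neither $e$ nor any earlier edge of its hospital is open.

Let each hospital pick its first open edge, if it has one. A picked edge $e$ is the last open edge of its resident: either it is a home edge, or $a_{e^\uparrow}$ forces $b_{e^\downarrow}$. So the picked edges form a matching, and it leaves $S$ empty. If a matched resident $r$ prefers $h'$, then $(r,h')$ is open, and $h'$ has picked someone better. Thus the matching is a release.

Let $r$ be unmatched. Her home edge is not open, so she has a first $b$-wire in $X$. If that wire were forced, it would be $b_{e^\downarrow}$ for an open edge $e$ with $a_{e^\uparrow}\in X$. But then $e$ would have been picked. So each unmatched resident accounts for a different source, and $g(S)\le\mathrm{cost}(X)$.

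Subadditivity now follows from Lemma 3(b). ∎

### 4.2 Cheap sets and layers

Until the proof of Theorem 3, we work with a set $V$ of at most $m$ targets and integers $1\le d\le k\le n$. Here $d$ is the number of targets still to be selected, and $k$ is a guess for OPT. Our guarantees assume the following.

> **Promise.** Some $S^*\subseteq V$ has $|S^*|=d$ and $g(S^*)\le k$.

The running times do not depend on the promise. We call the members of $S^*$ *good*, and we put $U=\mathrm{cl}(Z(S^*))$. Thus $\mathrm{cost}(U)\le k$.

Let $\omega$ be the number of wires, so that $n\le\omega\le2n^2$. For a real $\kappa\ge1$ to be chosen later, set
$$L=\lceil2\log_2\omega\rceil+1,\qquad D=\lceil1040L^2k/\kappa\rceil,\qquad K=k/D .$$
Then
$$1040KL^2\le\kappa. \tag{4}$$
A nonempty set $S\subseteq V$ is *cheap* if $|S|\le d$ and $g(S)\le8D|S|$. Our aim is to find a cheap set.

**Definition 4 (Layers).** Let $X_0$ be closed. A *layer over $X_0$* is a set $F$ of targets together with sets $J(h)\subseteq Z(h)$ of size $D$, one for each $h\in F$. We require that their union $J(F)$ is contained in $\mathrm{src}(X)\setminus X_0$ for some closed $X\supseteq X_0$.

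**Lemma 5.** *Given a closed $X_0$, any set $F$ of targets can be partitioned in polynomial time into at most $L$ layers over $X_0$ and a remainder $A_F$. Some closed set containing $X_0\cup Z(A_F)$ has at most $2D|A_F|$ sources outside $X_0$.*

*Proof.* Start with $X=X_0$. Suppose that some $h\in F$ has $Z(h)\not\subseteq X$ and has fewer than $D$ wires of $Z(h)$ in $\mathrm{src}(X)\setminus X_0$. Add one wire of $Z(h)\setminus X$ to $X$, take the closure, and repeat.

By Lemma 3(b), the added wire is the only possible new source. So each $h$ always has at most $D$ sources outside $X_0$, and there are at most $D|F|$ in total.

At the end, let $F'=\{h\in F:Z(h)\subseteq X\}$. The set $F\setminus F'$ is a layer. If $|F'|\ge|F|/2$, take $A_F=F'$. Otherwise start afresh from $X_0$ with $F'$ in place of $F$. An empty remainder is witnessed by $X_0$ itself. At most $\log_2 n+1\le L$ layers are produced. ∎

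**Lemma 6.** *Given $W\subseteq V$ with $|W|\le d$ and more than $KL$ good targets, we can find a cheap set in polynomial time.*

*Proof.* Apply Lemma 5 with $X_0=\emptyset$. For a good $h$ we have $J(h)\subseteq U$. By Lemma 3(c), each layer therefore has at most $k/D=K$ good targets. So the remainder is nonempty, and it is cheap. ∎

### 4.3 Cutting the network

To *cut* a wire $e$ that is an output of a gate, make that gate output a new exit $\hat e$ instead. The wire $e$ stays in the network but can no longer be forced. Cutting a wire that is not an output changes nothing.

Fix a closed set $X_0$. For a set $C$ of wires outside $X_0$, consider the network in which $C\cup\mathrm{src}(X_0)$ is cut. The set $X_0$ forces none of these wires, so it is still closed and has the same sources.

For a set $Z$ of original wires, let $X_C(Z)$ be the closure of $X_0\cup Z$ in the cut network. Let $\varphi_C(Z)$ be its set of exits outside $X_0$. Both grow with $Z$. The original wires of $X_C(Z)$ lie in $\mathrm{cl}(X_0\cup Z)$, and enlarging $C$ can only remove some of them.

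The sources of $X_C(Z)$ inside $X_0$ are exactly $\mathrm{src}(X_0)$. By Lemma 3(a), $|\varphi_C(Z)|$ is therefore the number of its sources outside $X_0$. This gives
$$|\varphi_C(J)|=|J|\quad\text{for every layer }F\text{ over }X_0\text{ and every }J\subseteq J(F), \tag{5}$$
$$|\varphi_C(U)|\le k+|U\cap C|. \tag{6}$$
For (5), no wire of $J$ is forced even by the larger set $X$ of Definition 4. For (6), a source outside $X_0$ lies in $U$, and it is either a source of $U$ or a member of $C$.

The next lemma shows that few cuts suffice to keep any exit from being reached by many layers.

**Lemma 7.** *Let $F_1,F_2,\dots$ be disjoint layers over $X_0$. Put $J_i=J(F_i)$ and $T=\sum_i|J_i|$, and let $c\ge1$ be an integer. In expected polynomial time we can find $C$, with $|C|\le64LT/c$, such that each exit belongs to at most $2c$ of the sets $\varphi_C(J_i)$.*

*Proof.* The *load* of an original wire $e\notin X_0$ is the number of $i$ with $e\in X_C(J_i)$. Call $e$ *heavy* if its load exceeds $c$. The sets $J_i$ are disjoint, so a heavy wire is an uncut output of a gate. Loads do not increase when $C$ grows.

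Start with $C=\emptyset$. Let $Q$ be the set of heavy wires and let $\Psi$ be their total load, so that $|Q|\le\Psi/c$. If $\Psi\le16T$, cut all of $Q$. This takes at most $16T/c$ cuts and leaves no heavy wire.

Otherwise, form $C'$ by adding each wire of $Q$ to $C$ independently with probability $p=16T/\Psi$. For $e\in Q$, let $E_{i,e}$ be the event that $\hat e\in\varphi_{C'\cup\{e\}}(J_i)$. This event is independent of whether $e\in C'$. By (5),
$$p\sum_{e\in Q}\Pr[E_{i,e}]=\mathbb E\,\bigl|\{e\in Q\cap C':\hat e\in\varphi_{C'}(J_i)\}\bigr|\le|J_i| .$$
If $e\in X_{C'}(J_i)\setminus J_i$, then $E_{i,e}$ occurs, because $e$ was first forced without the help of $e$ itself. Hence the new total heavy load $\Psi'$ satisfies
$$\mathbb E\,\Psi'\le T+T/p\le\Psi/8 .$$
The expected number of new cuts is at most $16T/c$. By Markov's inequality, with probability at least $1/2$ we have $\Psi'\le\Psi/2$ and at most $64T/c$ new cuts. Resample until both hold, and then replace $C$ by $C'$. Initially $\Psi\le\omega^2$, so no heavy wire remains after $L$ rounds.

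An original exit outside $X_0$ now has load at most $c$. If a new exit lies in $X_C(J_i)$, then one of the two inputs of its gate lies in $X_C(J_i)\setminus X_0$. This happens for at most $2c$ values of $i$. ∎

### 4.4 Labels and partitions

The exits will be our labels. By (6), the good targets reach few labels provided that few cuts fall in $U$. We do not know $U$, so we learn to avoid it by adjusting weights.

A *labeling* of a partition of $W$ into groups consists of an exceptional set $A\subseteq W$ and a set $\Lambda(F)$ of labels for each group $F$.

**Lemma 8.** *Let $\mu\ge1$ and $c=\lfloor d^{\mu-1}\rfloor$. Let $W\subseteq V$ have size at most $d^\mu$ and be partitioned into groups of size at most $d$. In expected polynomial time, Algorithm 1 returns a cheap set or a list of $\omega$ labelings. Each labeling has an associated set $\Gamma$ of labels, unknown to the algorithm, such that:*

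1. *$A$ contains at most $KL$ good targets.*
2. *Each label is carried by at most $2c$ groups.*
3. *Every group satisfies $|\Lambda(F)\cap\Gamma|\ge(D/L)\,|(F\cap S^*)\setminus A|$.*
4. *If $F=\{h\}$ and $h\notin A$, then $|\Lambda(F)|=D$. If $h$ is also good, then $\Lambda(F)\subseteq\Gamma$.*
5. *The average of $|\Gamma|$ over the list is at most $130Lk$.*

---

**Algorithm 1: Computing labelings**

Give each wire weight $x_e=1$, and let $\tau=k/(Dd)$. Repeat the following steps $\omega$ times.

1. Let $X_0=\mathrm{cl}(\{e:x_e\ge\tau\})$. While $\mathrm{cost}(X_0)>4Dd$, halve the weights in $\mathrm{src}(X_0)$ and recompute $X_0$.
2. Apply Lemma 5 to each group. Let $A$ be the union of the remainders.
3. If $|A|\ge d$, collect remainders until they first total at least $d$ targets, and return any $d$ of these. Otherwise run the procedure of Lemma 6 on $A$, and return its cheap set if it finds one.
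4. Apply Lemma 7 to the layers of all groups together, obtaining $C$. Let $\Lambda(F)$ be the union of $\varphi_C(J(F'))$ over the layers $F'$ of $F$. Record $(A,\Lambda)$.
5. Double the weights in $C$.

---

*Proof.* The remainders collected in step 3 contain fewer than $2d$ targets. By Lemmas 3 and 5, their joint cost is at most $4Dd+2D\cdot2d$. So the returned set is cheap. If nothing is returned, Lemma 6 gives property 1. Property 2 follows from Lemma 7.

Take $\Gamma=\varphi_C(U)$. Some layer of $F$ contains at least a $1/L$ fraction of $(F\cap S^*)\setminus A$. Let $J$ be the union of $J(h)$ over the good targets in that layer. Then $J\subseteq U$, so $\varphi_C(J)\subseteq\Lambda(F)\cap\Gamma$. Properties 3 and 4 now follow from (5).

In step 4 we have $T\le Dd^\mu$ and $c\ge d^{\mu-1}/2$. Hence $|C|\le128LDd$. The wires of $C$ lie outside $X_0$ and so have weight below $\tau$. A doubling therefore raises the total weight by at most $128Lk$.

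The sources of $X_0$ have weight at least $\tau$, by Lemma 3(b). A halving therefore lowers the total weight by more than $2k$. It follows that there are only polynomially many halvings.

For property 5, consider
$$\Phi=\sum_ex_e-\sum_{e\in U}\log_2x_e .$$
It starts at $\omega$, and it is nonnegative because $x>\log_2x$ for all $x>0$. By Lemma 3(c), a halving affects at most $k$ wires of $U$, so it lowers $\Phi$. A doubling raises $\Phi$ by at most $128Lk-|U\cap C|$.

Thus the average of $|U\cap C|$ over the $\omega$ rounds is at most $128Lk+1$. Now apply (6). ∎

**Lemma 9.** *Let $\mu\ge1$, let $W\subseteq V$ have size at most $d^\mu$, and put $s=\max\{1,\lfloor D/L\rfloor\}$. In expected polynomial time we can find a cheap set or a list of $\omega s$ partitions of $W$ into classes of size at most $d^{\mu-1}$. On average over the list, at most $\kappa$ classes contain a good target.*

*Proof.* Apply Lemma 8 to the partition into singletons. For each labeling, color the labels with $s$ colors so that every $h\notin A$ has a label of every color.

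This is trivial if $s=1$ or $A=W$. Otherwise $s\le D\le\omega$, and a random coloring fails with probability at most $ms\,e^{-D/s}\le\omega^2e^{-L}\le1/2$. So we can resample until it succeeds.

Each color gives a partition. Send every $h\notin A$ to one of its labels of that color. Split the at most $2c$ targets sent to a label into two classes of size at most $c$. Make each member of $A$ a class by itself.

Every good target outside $A$ is sent to $\Gamma$. Since $s\ge D/(2L)$, the average number of classes with a good target is at most
$$2\cdot130Lk/s+KL\le520KL^2+KL\le\kappa .\qquad∎$$

### 4.5 The approximation algorithm

Say that $W\subseteq V$ has *order* $\mu$ if $|W|\le d^\mu$ and $W$ contains at least $\kappa^\mu$ good targets. By (4) and Lemma 6, a set of order 1 yields a cheap set. The next lemma reduces the order.

**Lemma 10.** *Let $3/2\le\mu\le3$ and $\mu'=2\mu-\lfloor\mu\rfloor-1$. Given $W\subseteq V$ of size at most $d^\mu$, we can find in expected polynomial time a cheap set or polynomially many subsets of $W$ of size at most $d^{\mu'}$. In the latter case, if $W$ has order $\mu$, then one of these subsets has order $\mu'$.*

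*Proof.* Let $j=\lfloor\mu\rfloor$. For $i=0,\dots,j$ we construct a polynomial-size list of partitions of $W$ into classes of size at most $d^{\mu-i}$. In at least one of these partitions, at most $\kappa^i$ classes contain a good target.

For $i=0$, use the single class $W$. Given a partition on list $i<j$, apply Lemma 9 to each of its classes. For each index $t\le\omega s$, refine all classes at once by their $t$-th partitions. On average over $t$, the number of classes with a good target is multiplied by at most $\kappa$. This produces list $i+1$.

The classes on list $j$ have size at most $d^{\mu-j}\le d$. Apply Lemma 8 to each partition on that list, with its classes as the groups. For each labeling and each label, split the groups carrying the label into two families of at most $c$ groups. Output the union of each family. Its size is at most $d^{\mu-1}d^{\mu-j}=d^{\mu'}$.

Suppose that $W$ has order $\mu$. Take a partition in which at most $\kappa^j$ groups contain a good target, and take a labeling of it with $|\Gamma|\le130Lk$. Put $z_F=|(F\cap S^*)\setminus A|$. Then $\sum_Fz_F\ge\kappa^\mu-KL\ge\kappa^\mu/2$. Property 3 and the Cauchy–Schwarz inequality give
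$$\sum_{y\in\Gamma}\ \sum_{F:\,y\in\Lambda(F)}z_F\ \ge\ \frac DL\sum_Fz_F^2\ \ge\ \frac{D\,\kappa^{2\mu-j}}{4L}.$$
So the groups carrying some label $y\in\Gamma$ contain at least $\kappa^{2\mu-j}/(520KL^2)$ good targets. By (4), this is at least $2\kappa^{\mu'}$. One of the two families of $y$ therefore gives a set of order $\mu'$. ∎

Lemma 10 gives the reductions
$$3\to2\to1,\qquad \tfrac52\to2,\qquad \tfrac94\to\tfrac32\to1,\qquad \tfrac{15}8\to\tfrac74\to\tfrac32 .$$
We recurse on every set that it outputs, to depth at most three. Thus a set of any of these eight orders yields a cheap set in expected polynomial time.

**Lemma 11.** *Under the promise, we can find in expected polynomial time a nonempty $S\subseteq V$ with $|S|\le d$ and*
$$g(S)=O(m^{5/19}L^2)\cdot k\,|S|/d .$$

*Proof.* Put $\rho=m^{5/19}$. If $d<3\rho$, return the cheapest single target. Its cost is at most $k\le3\rho k/d$.

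Otherwise take $\kappa=d/(3\rho)\ge1$. Since $k\ge d\ge\kappa$, we have $D=O(\rho L^2k/d)$. So any cheap set will do.

Write $d=m^{\gamma/19}$, where $5\le\gamma\le19$. Choose one of the eight orders $\mu$ such that
$$19-5\mu\le\gamma\qquad\text{and}\qquad\gamma(\mu-1)\le5\mu .$$
This is possible, because the corresponding ranges cover $[5,19]$:

| $\mu$ | $3$ | $\frac52$ | $\frac94$ | $2$ | $\frac{15}8$ | $\frac74$ | $\frac32$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| $\gamma$ | $[4,\frac{15}2]$ | $[\frac{13}2,\frac{25}3]$ | $[\frac{31}4,9]$ | $[9,10]$ | $[\frac{77}8,\frac{75}7]$ | $[\frac{41}4,\frac{35}3]$ | $[\frac{23}2,15]$ | $[14,19]$ |

The two inequalities say that $m/d\le\rho^\mu$ and $d^{\mu-1}\le\rho^\mu$. Hence
$$\kappa^\mu\le\min\{d,\ d^{\mu+1}/(3m)\}.$$
If $m\le d^\mu$, then $V$ itself has order $\mu$. Otherwise split $V$ arbitrarily into at most $3m/d^\mu$ pieces of size at most $d^\mu$. One piece contains at least $d^{\mu+1}/(3m)$ good targets and so has order $\mu$. Running the recursion on every piece finds a cheap set. ∎

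*Proof of Theorem 3.* Let $d>0$ again denote the deficiency. By (2), $d\le\mathrm{OPT}\le n$. Try each $k$ in this range.

Starting with no targets, repeatedly apply Lemma 11 to the targets not yet selected. In round $i$, use as its size parameter the number $d_i$ of targets still needed, and add the returned set $S_i$ to the selection. If a call fails, abandon this value of $k$.

When $k=\mathrm{OPT}$, at least $d_i$ targets of an optimal set remain unselected in round $i$. Since $g$ is monotone, the promise holds in every round. By subadditivity, the $d$ selected targets have cost at most
$$O(m^{5/19}L^2)\cdot\mathrm{OPT}\cdot\sum_i\frac{|S_i|}{d_i}\ \le\ O(m^{5/19}L^2)\,(1+\ln d)\cdot\mathrm{OPT}.$$
Take the cheapest selection over all $k$. Lemma 4 turns it into a release, and Lemma 1(b) turns the release into a feasible relaxed stable matching. Finally, merge the copies of each hospital. Since $L=O(\log n)$, the theorem follows. ∎

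## 5 Discussion

Under the CL-restriction, the number of blocking residents can be brought within a factor $\tilde O(n^{5/19})$ of the minimum while keeping relaxed stability. The Hypergraph Dense versus Random conjecture excludes every exponent below $1/4$.

We have not closed the remaining gap of $1/76$. It arises because Lemma 10 leads to order 1 only from certain orders, and the worst case falls between the orders $2$ and $9/4$. Our labels belong to groups of targets, whereas the algorithm of [3] follows the elements of individual sets. It is open whether the exponent $1/4+\varepsilon$ is attainable for MINBR, or whether interacting vacancy chains make it harder than Minimum $k$-Union.
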